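\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vc}{\boldsymbol{c}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vo}{\boldsymbol{o}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vE}{\boldsymbol{E}}
\newcommand{\vQ}{\boldsymbol{Q}}
\newcommand{\vZ}{\boldsymbol{Z}}
\newcommand{\vzeta}{\boldsymbol{\zeta}}
\newcommand{\vXi}{\boldsymbol{\Xi}}
\newcommand{\vD}{\boldsymbol{\Delta}}
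\newcommand{\vnu}{\boldsymbol{\nu}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\gl}{\mathrm{[g]}}
\newcommand{\lo}{\mathrm{[l]}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}

\begin{document}

\title{A Square-Root Law for Time-Correlated Sparsification in Over-the-Air Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Time-correlated sparsification (TCS) lets the devices in federated edge learning aggregate most of their updates over-the-air, on a global mask predicted from earlier rounds. Small local masks, sent over expensive digital links, search for new important coordinates. We ask how large the local masks must be if $m$ coordinates are important at a time, and each stays important for $P$ rounds on average. Although only $m/P$ coordinates change per round, we show that about $m/\sqrt{P}$ local coordinates per round are necessary and sufficient to match the regret of uncompressed convex learning in high dimension. This follows from a formula for the minimax regret in terms of both mask sizes, the sparsity, the dimension and the coherence time. The formula is attained by a new mask rule, which knows neither $m$ nor $P$, and which tolerates channel noise, non-i.i.d. data and dense gradients. The converse allows arbitrary processing at the base station, and matches up to a logarithmic factor in the local budget. It matches up to constants for sparse model updates in polynomially large dimension. The original mask rule of TCS can be worse by an unbounded factor.
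\end{abstract}

\section{Introduction}

In federated edge learning (FEEL), $N$ wireless devices train a common model of dimension $d$ by sending updates to a base station (BS) \cite{McMahan}. The uplink is the scarce resource. Sparsification with error feedback shortens each update \cite{Stich}, and over-the-air computation (OAC) adds the updates of all the devices on the same channel resources \cite{ZhuOAC}. A direct combination of the two requires the devices to agree in advance on the coordinates to be sent.

Time-correlated sparsification (TCS) \cite{TCS} reaches this agreement by prediction. Its global mask consists of the $K^{\gl}$ largest entries of the previous aggregated update, and each device adds $K^{\lo}$ coordinates of its own choice. In the TCS-H algorithm of Sun, Zhou, Niu and G\"und\"uz \cite{TCSH}, the global part is aggregated over-the-air and the local parts are sent digitally. A round thus costs $K=K^{\gl}$ analog symbols and $S=NK^{\lo}$ digital index--value pairs. In their experiments, a very small $K^{\lo}$ loses little accuracy, which they attribute to temporal correlation. This raises a quantitative question: \emph{how much local communication does a given amount of temporal correlation save?}

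The available guarantees do not answer it. We compare them by their \emph{slowdown}, the factor by which compression multiplies the number of rounds needed for a given average regret. The analysis in \cite{TCSH} uses a contraction factor of order $(K^{\gl}+K^{\lo})/d$, in which correlation plays no part. This factor is valid for a uniformly random global mask. For a given mask, a vector that is zero on the mask and constant elsewhere loses only the fraction $K^{\lo}/(d-K^{\gl})$ of its energy. For general compressors with contraction factor $K/d$, the optimal slowdown on Lipschitz convex problems is $\Theta(d/K)$ \cite{Karimireddy,SafeEF,DOCO}, and a common mask can be made contractive by an additional sketch \cite{ARC}. Age-aware masks have been analyzed through their staleness, under a random model of the correlation \cite{FAIR}. Bandit methods learn to compete with the best fixed distribution for sampling coordinates \cite{Namkoong,Borsos}. For $m$-sparse gradients, unbiased sampling on the digital links alone \cite{Wangni} gives slowdown $O(1+m/S)$. Random projections \cite{Amiri} are an alternative to masks, but require sparse recovery at the BS, and we do not consider them here.

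In this paper, we suppose that $m$ coordinates are active at a time, with average lifetime $P$. We show that the best possible slowdown is governed by
\begin{align}\label{law}
\rho(S)=1+\frac{m}{K+S}+\frac{D_S^2}{D_S+P},
\end{align}
where $D_S=\min\{m/S,\,d/K\}$ is the time needed to discover a new active set, either through the local masks or by sweeping the model with the global mask. The undelivered gradients can add up coherently during discovery, so that one change of the active set costs as much as $D_S^2$ ordinary rounds. For $m\le K$ and large $d$, the slowdown is therefore bounded precisely when $S$ is at least of order $m/\sqrt{P}$. At that budget, the bounds $d/K$ and $m/S$ above give a slowdown of order $\sqrt P$ or more.

We propose TCS with polling (TCS-P), and prove that it attains \eqref{law} up to a constant. This is a special case of a bound for arbitrary gradient sequences (Theorem~\ref{upper}). We then prove that no mask-based protocol with $B$ digital bits per round has a slowdown of smaller order than $\rho(B)$, and that the mask rule of \cite{TCS,TCSH} has slowdown $\Omega(m/S)$ for $m\ge20K$, even if the active set never changes (Theorem~\ref{lower}).

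\section{Time-Correlated Sparsification with Polling for FEEL}

Training lasts $T$ rounds and starts from $\vw_0=\boldsymbol 0$. In round $t$, device $n$ obtains a gradient $\vg_{t,n}\in\mathbb{R}^d$ at the model $\vw_{t-1}$. The gradients have finite second moments. They may differ arbitrarily across devices, and may depend on the whole past. A bar over a vector of the devices denotes its average over $n$, and $\|\cdot\|$ is the Euclidean norm. We write $\vx|_{\cA}$ for $\vx$ with the entries outside $\cA$ set to zero. Absolute values and positive parts $(\cdot)^+$ act entrywise.

For a radius $R>0$, the regret is
\begin{align}\label{regret}
\Reg=\max_{\|\vw\|\le R}\sum_{t=1}^T\langle\bar\vg_t,\vw_{t-1}-\vw\rangle .
\end{align}
This bounds the usual regret for convex losses on streaming data. If the $\bar\vg_t$ are unbiased stochastic subgradients of a fixed convex global loss $F$, with a minimizer of norm at most $R$, then the average iterate $\vw_{\rm av}=\frac1T\sum_t\vw_{t-1}$ satisfies $\Ex F(\vw_{\rm av})-F^*\le\Ex[\Reg]/T$.

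\begin{definition}
Let $m\le d$ and $P\le T$ be positive integers, and let $G>0$. The gradients are \emph{$(m,P)$-coherent} if each round comes with an active set $\cA_t$ of at most $m$ coordinates, such that every $\vg_{t,n}$ is supported on $\cA_t$, $\|\vg_{t,n}\|_\infty\le G/\sqrt m$, and
\begin{align*}
\sum_{t=1}^T|\cA_t\setminus\cA_{t-1}|\le \frac{mT}{P},\qquad \cA_0=\emptyset .
\end{align*}
The \emph{slowdown} of a scheme is the smallest $\varrho$ such that $\Ex[\Reg]\le RG\sqrt{\varrho T}$ for all $(m,P)$-coherent gradients.
\end{definition}

Only the positions of the important entries are assumed to persist. Their signs and values are unrestricted within the stated bound. Uncompressed gradient descent has slowdown at most one.

We assume $3S\le K\le d-S$, so that the global mask is the larger of the two budgets. All the devices participate, each computes one gradient per round, and the local values are not quantized. As in \cite{TCSH}, the downlink is not counted. After channel inversion, OAC returns the average of the transmitted vectors plus a noise vector $\vz_t$ supported on the global mask. Given the past and the current gradients, each entry of $\vz_t$ has zero mean and variance at most $\sigma^2$.

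TCS-P is shown in Algorithm~\ref{algo}. A round has three steps.

\emph{1) Error Compensation:}
Device $n$ adds its error memory to its gradient, and obtains $\vx_{t,n}=\ve_{t-1,n}+\vg_{t,n}$.

\emph{2) Local Compression:}
The BS has announced a global mask $\cM_t$ of at most $K$ coordinates, which we call \emph{polled}. The device lists the $S$ largest entries of $|\vx_{t,n}|$ outside $\cM_t$, with ties broken by index, and removes the polled and the listed entries from its memory. It reports a random subset of $K^{\lo}=S/N$ listed entries. Such subsampling is due to \cite{Barnes}; here the unreported entries are discarded. For $N=1$, this is the local rule of TCS.

\emph{3) Global Aggregation:}
The BS adds the reported values, without averaging them, to the output of OAC. Each listed entry is reported with probability $1/N$, so this sum is an unbiased estimate of the average of the listed vectors.

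\begin{algorithm}[t]
\caption{TCS-P for FEEL}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $\vw_0=\boldsymbol0$, $\ve_{0,n}=\boldsymbol0$, $\cR_0=\emptyset$.
\For{$t=1,\ldots,T$}
\State BS broadcasts $\vw_{t-1}$, and $\cM_t$ from Algorithm~\ref{sched}.
\State \textbf{At each device $n$:}
\State $\vx_{t,n}=\ve_{t-1,n}+\vg_{t,n}$.
\State $\cL_{t,n}$: top $S$ coordinates of $|\vx_{t,n}|$ outside $\cM_t$.
\State $\vv^{\gl}_{t,n}=\vx_{t,n}|_{\cM_t}$, \ $\vv^{\lo}_{t,n}=\vx_{t,n}|_{\cL_{t,n}}$.
\State $\ve_{t,n}=\vx_{t,n}-\vv^{\gl}_{t,n}-\vv^{\lo}_{t,n}$.
\State Draw $\cR_{t,n}\subseteq\cL_{t,n}$ of size $K^{\lo}$, uniformly and independently.
\State Send $\vv^{\gl}_{t,n}$ over-the-air and $\vx_{t,n}|_{\cR_{t,n}}$ digitally.
\State \textbf{At the BS:}
\State $\widehat\vg_t=\bar\vv^{\gl}_t+\vz_t+\sum_n\vx_{t,n}|_{\cR_{t,n}}$, \ $\cR_t=\bigcup_n\cR_{t,n}$.
\State $\vw_t=\vw_{t-1}-\eta\widehat\vg_t$.
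\EndFor
\end{algorithmic}
\end{algorithm}

\section{Mask Scheduling}

We now specify the global mask. The aim is to poll each coordinate at a rate proportional to the energy it has delivered, and to forget these energies at suitable times.

Define the \emph{received magnitude} $\vy_t[i]$ as $|\widehat\vg_t[i]|$ for $i\in\cM_t$, as the largest absolute value reported for $i$ if $i\in\cR_t$, and as zero otherwise. Let $\pi_t[i]$ be the last round before $t$ in which $i$ was polled, or zero if there is none. The BS keeps a score vector $\vE$ and a peak vector $\vQ$, both initially zero. We write $\vE_t$ for the scores at the start of round $t$. Let
\begin{align*}
k=\lfloor K/3\rfloor,\qquad \tau=\lceil d/k\rceil ,
\end{align*}
so that $S\le k$, $K\le5k$ and $\tau\le10d/K$. The mask is the union of three sets, each of size at most $k$.

\emph{1) Sweep:} The next $k$ coordinates in a fixed cyclic order.

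\emph{2) Follow-Up:} The set $\cR_{t-1}$ reported in the last round.

\emph{3) Scored Polling:} A coordinate $i\notin\cR_{t-1}$ is \emph{due} if $\vE_t[i]>0$ and
\begin{align}\label{due}
(t-\pi_t[i])\,\vE_t[i]\ge 2\|\vE_t\|_1/k .
\end{align}
The BS selects the $k$ due coordinates with the largest scores, or all the due coordinates if there are fewer. This is the Reduce-Fastest rule for bamboo trimming \cite{Gasieniec,Kuszmaul}, applied to rates that are learned and change over time.

\begin{algorithm}[t]
\caption{Mask Scheduling for TCS-P in Round $t$}\label{sched}
\begin{algorithmic}[1]
\State $\cM_t$: union of the sweep, $\cR_{t-1}$, and up to $k$ due coordinates with the largest scores.
\State \textbf{After aggregation, for every $i$:}
\State $\vE[i]\leftarrow\vE[i]+\vy_t[i]^2$, \ $\vQ[i]\leftarrow\max\{\vQ[i],\vy_t[i]^2\}$.
\If{$\|\vE\|_1>4\|\vQ\|_1$}
\State $\vE\leftarrow\boldsymbol0$, $\vQ\leftarrow\boldsymbol0$.
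\EndIf
\end{algorithmic}
\end{algorithm}

The resets in Algorithm~\ref{sched} divide the rounds into \emph{phases}, in the spirit of flush-when-full paging \cite{Karlin}. The peaks measure the cost of learning the current scores, and the scores are discarded once this cost is a small part of the total. For a phase $I$, let
\begin{align*}
Y_I=\sum_{t\in I}\|\vy_t\|^2,\qquad Q_I=\sum_i\max_{t\in I}\vy_t[i]^2 .
\end{align*}
For each coordinate $i$, cut $\{1,\ldots,T\}$ after every round in which $i$ is polled, and call the pieces the \emph{cells} of $i$. The sweep and the follow-up give two facts.
\begin{itemize}
\item[(F1)] A cell has at most $\tau$ rounds.
\item[(F2)] In a cell of $i$, $\vy_t[i]$ is non-zero in at most two rounds, since a report is followed at once by a poll.
\end{itemize}
Scored polling gives a third.

\begin{lemma}\label{gap}
Suppose that $t$ and $\pi=\pi_t[i]$ lie in the same phase $I$, and that $\vE_{\pi+1}[i]\ge\lambda>0$. Then $t-\pi\le1+4Y_I/(k\lambda)$.
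\end{lemma}

\begin{proof}
Let $\omega=2Y_I/(k\lambda)$, and let $W$ be the set of rounds $r$ with $\pi+\omega\le r<t$. It suffices to show $|W|\le\omega$. Scores do not decrease within a phase, and their sum is at most $Y_I$. In each $r\in W$, coordinate $i$ is not polled, so $i\notin\cR_{r-1}$, and $i$ satisfies \eqref{due}. Hence $k$ other due coordinates, with scores at least $\lambda$, are selected. We count these $k|W|$ selections.

They involve at most $Y_I/\lambda$ distinct coordinates. Consider a selection of $j$ in round $r$ that is not the first selection of $j$ in $W$. Then $r'=\pi_r[j]\in W$. Coordinate $j$ is not reported in any round strictly between $r'$ and $r$, because it would then be polled before $r$ or belong to $\cR_{r-1}$. Thus $\vE_s[j]=\vE_r[j]$ for $r'<s\le r$, and by \eqref{due},
\begin{align*}
\sum_{s=r'+1}^{r}\frac{\vE_s[j]}{\|\vE_s\|_1}\ge(r-r')\frac{\vE_r[j]}{\|\vE_r\|_1}\ge\frac2k .
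\end{align*}
Different selections use disjoint sets of pairs $(s,j)$ with $s\in W$, and the ratios $\vE_s[j]/\|\vE_s\|_1$ over all such pairs add up to $|W|$. So there are at most $k|W|/2$ repeated selections. Therefore $k|W|\le Y_I/\lambda+k|W|/2$, that is, $|W|\le\omega$.
\end{proof}

\section{Convergence Analysis}

We first bound the regret by the energy that leaves the error memories. Let
\begin{align*}
L_t=\frac1N\sum_n\|\vv^{\lo}_{t,n}\|^2,\quad L=\sum_tL_t,\quad H=\sum_t\|\bar\vv^{\gl}_t\|^2 .
\end{align*}
Since each device lists its $S$ largest remaining entries,
\begin{align}\label{tops}
S\|\ve_{t,n}\|_\infty^2\le\|\vv^{\lo}_{t,n}\|^2 .
\end{align}
The next lemma is a form of the perturbed iterate argument \cite{Stich,Karimireddy} that uses no contraction factor.

\begin{lemma}\label{energy}
For every $\eta>0$,
\begin{align*}
\Ex[\Reg]\le\frac{R^2}{\eta}+\frac\eta2\,\Ex\left[\|\bar\ve_T\|^2+H+5L+2KT\sigma^2\right].
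\end{align*}
\end{lemma}

\begin{proof}
Let $\vzeta_t=\widehat\vg_t-\bar\vv^{\gl}_t-\bar\vv^{\lo}_t$. Given the past and the gradients of round $t$, it has zero mean. The devices subsample independently, so its conditional second moment is at most $K\sigma^2+L_t$. Put $\vZ_t=\sum_{r\le t}\bar\vg_r$ and $\vXi_t=\sum_{r\le t}\vzeta_r$. Then
\begin{align*}
\vw_t&=-\eta(\vZ_t+\vXi_t-\bar\ve_t),\\
\Reg&=\textstyle\sum_t\langle\bar\vg_t,\vw_{t-1}\rangle+R\|\vZ_T\|,\\
R\|\vZ_T\|&\le R^2/\eta+\tfrac\eta2\|\vZ_T+\vXi_T\|^2+\tfrac\eta2\|\vXi_T\|^2 .
\end{align*}
Expand the two squares round by round and take expectations. The terms $\langle\bar\vg_t,\vZ_{t-1}+\vXi_{t-1}\rangle$ cancel, and $\Ex[\Reg]$ is at most
\begin{align*}
\frac{R^2}\eta+\frac\eta2\sum_t\Ex\left[2\langle\bar\vg_t,\bar\ve_{t-1}\rangle+\|\bar\vg_t\|^2+2\|\vzeta_t\|^2\right].
\end{align*}
Because the global mask is common to all the devices,
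\begin{align*}
&2\langle\bar\vg_t,\bar\ve_{t-1}\rangle+\|\bar\vg_t\|^2\\
&\qquad=\|\bar\vv^{\gl}_t\|^2+\|\bar\vv^{\lo}_t+\bar\ve_t\|^2-\|\bar\ve_{t-1}\|^2 .
\end{align*}
We have $\|\bar\vv^{\lo}_t\|^2\le L_t$. By \eqref{tops} and $\|\vv^{\lo}_{t,n}\|_1\le\sqrt S\|\vv^{\lo}_{t,n}\|$, also $\langle\bar\vv^{\lo}_t,\bar\ve_t\rangle\le\|\bar\vv^{\lo}_t\|_1\|\bar\ve_t\|_\infty\le L_t$. Hence $\|\bar\vv^{\lo}_t+\bar\ve_t\|^2\le\|\bar\ve_t\|^2+3L_t$, and the sum over $t$ telescopes.
\end{proof}

To bound these energies, we split the gradients into a persistent part and a remainder. An \emph{envelope} is a sequence of non-negative vectors $\va_t$ with $\|\va_t\|_1\le\alpha$ for a constant $\alpha>0$, where $\va_t$ is determined no later than the gradients of round $t$. The remainder is $\vb_{t,n}=(|\vg_{t,n}|-\va_t)^+$. Let $\cT_1,\ldots,\cT_J$ be a partition of the rounds into intervals, called \emph{epochs}, which may depend on the entire run. The algorithm knows neither the envelope nor the epochs. For an interval $I$, define
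\begin{align*}
\phi(I)&=\sum_i\Big(\sum_{t\in I}\va_t[i]^2\Big)^{1/2},\\
\psi(I)&=\sum_i\min\Big\{\frac\alpha S,\ \frac dK\max_{t\in I}\va_t[i]\Big\}^2 .
\end{align*}
The norm $\phi$ is familiar from adaptive gradient methods and importance sampling \cite{Duchi,Namkoong,Borsos}. Our bound is stated in terms of
\begin{align*}
V_0&=KT\sigma^2+\frac{d}{KN}\sum_{t,n}\|\vg_{t,n}\|^2,\\
V_1&=KT\sigma^2+\sum_t\|\va_t\|^2+\frac1N\sum_{t,n}\|\vg_{t,n}\|^2,\\
V_2&=\frac1{NS}\sum_{t,n}\|\vb_{t,n}\|_1^2,\\
V_3&=\frac1K\sum_j\phi(\cT_j)^2,\qquad V_4=\sum_j\psi(\cT_j).
\end{align*}
Here $V_2$ is the cost of the remainder on the local masks, $V_3$ is the cost of the envelope on the global mask, and $V_4$ is the cost of discovering the envelope in each epoch.

Let $\theta=120\alpha/S$. We compare the error memory with the envelope accumulated since the last poll, capped at $\theta$:
\begin{align*}
\vc_t[i]=\min\Big\{\theta,\sum_{r=\pi_t[i]+1}^{t}\va_r[i]\Big\}.
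\end{align*}
The excesses over this level are $\vu_{t,n}=(|\vx_{t,n}|-\vc_t)^+$, $\vu'_{t,n}=(|\ve_{t,n}|-\vc_t)^+$ and $\vo_t=(\vy_t-\vc_t)^+$, with $\vu'_{0,n}=\boldsymbol0$. Let
\begin{align*}
U=\frac1N\sum_n\Big(\|\vu'_{T,n}\|^2+\sum_t\big\|\vu_{t,n}|_{\cM_t\cup\cL_{t,n}}\big\|^2\Big).
\end{align*}

\begin{lemma}\label{excess}
On every run, $U\le L/120+V_1+240V_2$.
\end{lemma}

\begin{proof}
Fix $t$, $n$ and $i$, and let $h=\|\ve_{t-1,n}\|_\infty$. Write $u,g,a,b$ for the $i$-th entries of $\vu_{t,n},\vg_{t,n},\va_t,\vb_{t,n}$, and $u',e$ for those of $\vu'_{t-1,n},\ve_{t-1,n}$. Note that $u'\le h$ and $b\le|g|\le a+b$. We claim
\begin{align}\label{step}
u^2\le u'^2+g^2+2hb+\frac{h^2a}{2\theta}.
\end{align}
If $e=0$, then $u\le|g|$ and the claim holds. Otherwise, $t>1$ and $i$ was not polled in round $t-1$. If $\vc_t[i]<\theta$, then $\vc_t[i]=\vc_{t-1}[i]+a$, so $u\le u'+b$, which gives \eqref{step}. If $\vc_t[i]=\theta$, then $u\le p+|g|$, where
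\begin{align*}
p=(|e|-\theta)^+\le\min\{u',\,h^2/(4\theta)\}.
\end{align*}
Now $u^2\le p^2+2p(a+b)+g^2$ gives \eqref{step} again.

Summed over $i$, the last two terms of \eqref{step} are at most
\begin{align*}
2h\|\vb_{t,n}\|_1+\frac{Sh^2}{240}\le\frac{Sh^2}{120}+\frac{240\|\vb_{t,n}\|_1^2}{S}.
\end{align*}
Also, $\|\vu_{t,n}\|^2-\|\vu'_{t,n}\|^2=\|\vu_{t,n}|_{\cM_t\cup\cL_{t,n}}\|^2$. Sum over $t$, average over $n$, and apply \eqref{tops}.
\end{proof}

The main step concerns the received energy $Y=\sum_t\|\vy_t\|^2$. Define
\begin{align*}
\Lambda=\sum_{j,i}\min\Big\{\theta,\ \tau\max_{t\in\cT_j}\va_t[i]\Big\}^2\le120^2V_4 .
\end{align*}

\begin{lemma}\label{phases}
On every run,
\begin{align*}
Y\le16V_1+1280V_3+40\Lambda+10\sum_t\|\vo_t\|^2 .
\end{align*}
\end{lemma}

\begin{proof}
Call a phase a \emph{boundary} phase if it contains the last round of some epoch, and an \emph{inner} phase otherwise. We use $\vy_t[i]^2\le2\vc_t[i]^2+2\vo_t[i]^2$ whenever $\vy_t[i]\ne0$.

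\emph{1) Inner Phases:}
An inner phase $I$ lies in one epoch and ends with a reset, so $Y_I>4Q_I$. Let $s_i=(\sum_{t\in I}\va_t[i]^2)^{1/2}$, and let $\lambda_i=Y_Is_i/(4\phi(I))$, with $\lambda_i=0$ if $s_i=0$. Let $t_i$ be the first round of $I$ in which $i$ is polled and its updated score is at least $\lambda_i$. If there is none, let $t_i$ be the last round of $I$.

The score after the preceding poll in $I$, if there is one, is below $\lambda_i$. The remaining rounds of $I$ up to $t_i$ lie in one cell. By (F2),
\begin{align}\label{early}
\sum_{t\in I,\,t\le t_i}\vy_t[i]^2\le\lambda_i+2\max_{t\in I}\vy_t[i]^2 .
\end{align}
For $t\in I$ with $t>t_i$, we have $\pi_t[i]\ge t_i$. If $s_i=0$, then $\vc_t[i]=0$. Otherwise, Lemma~\ref{gap} and the Cauchy--Schwarz inequality give
\begin{align*}
\vc_t[i]^2\le\Big(1+\frac{16\phi(I)}{ks_i}\Big)\sum_{r=\pi_t[i]+1}^t\va_r[i]^2 .
\end{align*}
In both cases, (F2) yields
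\begin{align}\label{late}
\sum_{t\in I,\,t>t_i}\vy_t[i]^2\le4s_i^2+\frac{64\phi(I)s_i}{k}+2\sum_{t\in I}\vo_t[i]^2 .
\end{align}
Summed over $i$, the right side of \eqref{early} is at most $Y_I/4+2Q_I\le3Y_I/4$. Adding \eqref{late} and rearranging,
\begin{align}\label{inner}
Y_I\le16\sum_{t\in I}\|\va_t\|^2+\frac{256\phi(I)^2}{k}+8\sum_{t\in I}\|\vo_t\|^2 .
\end{align}
By Minkowski's inequality, disjoint intervals $I\subseteq\cT_j$ satisfy $\sum_I\phi(I)^2\le\phi(\cT_j)^2$. Thus the first two terms of \eqref{inner} add up to at most $16V_1+1280V_3$ over all the inner phases.

\emph{2) Boundary Phases:}
No reset occurs before the last round of a phase $I$, and that round adds at most $Q_I$ to the scores. Hence $Y_I\le5Q_I$. For each $i$ with a non-zero peak in $I$, choose a round $t(I,i)$ that attains it. Summing over these $i$,
\begin{align}\label{boundary}
Y_I\le10\sum_i\vc_{t(I,i)}[i]^2+10\sum_{t\in I}\|\vo_t\|^2 .
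\end{align}
By (F1), for all $t$ and $i$ there is a round $r$ with
\begin{align}\label{charge}
\pi_t[i]<r\le t,\qquad \vc_t[i]\le\min\{\theta,\tau\va_r[i]\}.
\end{align}
For $t=t(I,i)$, charge $\vc_t[i]^2$ to the term $(j,i)$ of $\Lambda$ with $r\in\cT_j$. Each term is charged at most four times. Indeed, at most two charges have $t\in\cT_j$, because a boundary phase that meets $\cT_j$ contains the last round of $\cT_{j-1}$ or of $\cT_j$. For the other charges, $t$ lies in the cell of $i$ that contains the last round of $\cT_j$, and (F2) allows two of them. So the first term of \eqref{boundary} adds up to at most $40\Lambda$ over all the boundary phases. Together with \eqref{inner}, this proves the lemma.
\end{proof}

\begin{theorem}\label{upper}
There is a universal constant $C$ such that, for every $\eta>0$, every envelope and every choice of epochs, TCS-P satisfies
\begin{align*}
\Ex[\Reg]\le\frac{R^2}{\eta}+C\eta\min\big\{\Ex V_0,\ \Ex[V_1+V_2+V_3+V_4]\big\}.
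\end{align*}
\end{theorem}

\begin{proof}
For fixed $n$ and $i$, the values removed from the memory and the final value $\ve_{T,n}[i]$ are sums of $\vg_{r,n}[i]$ over disjoint sets of rounds. Each set has at most $\tau$ rounds by (F1). Hence
\begin{align*}
\|\bar\ve_T\|^2+H+L\le\frac\tau N\sum_{t,n}\|\vg_{t,n}\|^2,
\end{align*}
and Lemma~\ref{energy} gives the bound with $V_0$. It also follows that $\Ex Y\le\Ex[H+L]+KT\sigma^2$ is finite.

The noise has zero mean, so $\Ex H\le\Ex Y$. If $i\in\cL_{t,n}$, then device $n$ is the only one to report $i$ with conditional probability at least $\frac1N(1-\frac1N)^{N-1}\ge\frac1{3N}$. These events are disjoint for different $n$, and on them $\vy_t[i]=|\vx_{t,n}[i]|$. Thus $\Ex L\le3\Ex Y$.

For $i\in\cM_t$, we have $\vo_t[i]\le\bar\vu_t[i]+|\vz_t[i]|$. For $i\notin\cM_t$, we have $\vo_t[i]^2\le\sum_{n:\,i\in\cR_{t,n}}\vu_{t,n}[i]^2$. Since $\vu_{t,n}$ is determined before the subsampling, these bounds and Lemma~\ref{excess} give
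\begin{align*}
\Ex\sum_t\|\vo_t\|^2&\le2\Ex U+2KT\sigma^2\\
&\le\Ex\left[Y/20+4V_1+480V_2\right].
\end{align*}
Inserting this into Lemma~\ref{phases} and rearranging,
\begin{align*}
\tfrac12\Ex Y\le\Ex\left[56V_1+4800V_2+1280V_3+40\Lambda\right].
\end{align*}
Therefore $\Ex H$, $\Ex L$ and $\Ex U$ are all $O(\Ex[V_1+V_2+V_3+V_4])$. Finally, \eqref{charge} gives $\|\vc_T\|^2\le\Lambda$, so $\|\bar\ve_T\|^2\le2\Lambda+2U$. The theorem follows from Lemma~\ref{energy}.
\end{proof}

\begin{corollary}\label{coherent}
For $(m,P)$-coherent gradients and a suitable learning rate, TCS-P satisfies
\begin{align*}
\Ex[\Reg]=O\Big(R\sqrt{T\big(G^2\rho(S)+K\sigma^2\big)}\Big).
\end{align*}
In particular, its slowdown is $O(\rho(S))$ if $K\sigma^2\le G^2$.
\end{corollary}

\begin{proof}
We bound the minimum in Theorem~\ref{upper} in three ways, omitting the term $KT\sigma^2$. First, $V_0$ gives $TG^2d/K$. Second, the zero envelope gives $TG^2(1+m/S)$. The smaller of these is at most $TG^2(1+D_S)$.

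Third, let $\va_t$ equal $G/\sqrt m$ on $\cA_t$ and zero elsewhere, with $\alpha=G\sqrt m$. Then $V_2=0$. Extend each epoch for as long as the union of its active sets has at most $2m$ elements. If consecutive epochs start at $t_1$ and $t_2$, then more than $m$ coordinates enter the active set in rounds $t_1+1,\ldots,t_2$. Hence $J\le1+T/P\le2T/P$. Each epoch has $\phi(\cT_j)^2\le2mG^2|\cT_j|$ and $\psi(\cT_j)\le2G^2D_S^2$. This gives $TG^2(2+2m/K+4D_S^2/P)$.

To finish, use $\min\{D,D^2/P\}\le2D^2/(D+P)$ and $S\le K$, and optimize $\eta$.
\end{proof}

Only the learning rate depends on the parameters of the problem. Exact sparsity is not needed either. The same proof applies if each gradient is perturbed by an arbitrary vector with Euclidean norm at most $G$ and $\ell_1$-norm at most $G\sqrt S$. For a dense example, suppose that $F$ is fixed and that $|\vg_{t,n}|\le\va$ for an unknown vector $\va$. With a single epoch and a suitable $\eta$, Theorem~\ref{upper} bounds $\Ex F(\vw_{\rm av})-F^*$ by a constant times
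\begin{align*}
R\sqrt{\frac{\|\va\|^2+\|\va\|_1^2/K+K\sigma^2}{T}}+\frac{Rd\|\va\|}{KT}.
\end{align*}
The leading term does not involve $d$, and the bound already holds for $K^{\lo}=1$.

\section{Lower Bounds}

We now show that \eqref{law} is a limit of masks in general. It suffices to consider linear losses, with the same gradient $\vg_t$ at all the devices. We grant the BS more information than the channel provides.

\begin{definition}
A \emph{mask protocol with $B$ bits} acts as follows in round $t$, when all the devices have the same gradients. The BS receives an arbitrary $B$-bit message from the devices. It then \emph{reads} at most $2K$ coordinates of its choice, learning $\vg_r[i]$ for all $r\le t$ for each of them. Finally, it outputs any model $\vw_t$ based on what it has learned so far. A shared random seed is allowed. The protocol has \emph{sparse updates} if $\vw_t-\vw_{t-1}$ is supported on the coordinates read in round $t$.
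\end{definition}

Both TCS-H and TCS-P can be simulated in this way, with sparse updates and $B=S\lceil\log_2d\rceil$. The message lists the local indices; in TCS-P, identical devices have identical lists. The BS then computes the transmitted values from what it reads. Without the requirement of sparse updates, the definition also covers momentum at the BS and the reuse of stale entries \cite{FAIR}.

\begin{theorem}\label{lower}
Let $3\le m\le d$ and $T\ge\max\{P,d/K\}$. There is a universal constant $c>0$ for which the following hold.
\begin{itemize}
\item[(a)] Every mask protocol with $B\ge1$ bits has slowdown at least $c\rho(B)$, where $\rho(B)$ is \eqref{law} with $B$ in place of $S$.
\item[(b)] If $Km/S\le d^{1-\varepsilon}$ for some $\varepsilon\in(0,1)$, then every mask protocol with sparse updates and $B\le2S\log_2d$ bits has slowdown at least $c\varepsilon^2\rho(S)$.
\item[(c)] Suppose that a scheme updates the model only on its global mask and on at most $S$ reported coordinates, and takes its next global mask from these coordinates, as TCS and TCS-H do. If $m\ge20K$ and $T\ge m/S$, then its slowdown is at least $cm/S$, even for $P=T$.
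\end{itemize}
\end{theorem}

The proof keeps each gradient orthogonal to the current model, as in \cite{Abernethy,ChenSwitch}. We add hidden positions and hidden directions, so that the gradients accumulate until the BS has learned them.

\begin{proof}
\emph{1) Construction:}
Form $d'=\lfloor d/3\rfloor\ge d/5$ disjoint blocks of three coordinates. At any time, $m'=\lfloor m/3\rfloor\ge m/5$ blocks are active, and the gradient is zero elsewhere. Let $\gamma=G/\sqrt m$. The rounds are divided into \emph{stages}, during which the active blocks do not change.

At the start of a stage, let $\vZ$ be the sum of all the earlier gradients. In each block, fix two orthonormal vectors that are orthogonal to $\vZ$, and let an independent fair coin select one of them as the hidden direction. In round $t$, choose in each active block a unit vector that lies in the plane of these two vectors and is orthogonal to $\vw_{t-1}$. This choice follows a fixed rule, which depends only on the plane and on the entries of $\vw_{t-1}$ in the block. The gradient in the block is $\gamma$ times this unit vector, with the sign reversed if its inner product with the hidden direction is negative.

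Then $\langle\vg_t,\vw_{t-1}\rangle=0$, and the sum $\vD$ of the gradients in a stage is orthogonal to $\vZ$. Therefore
\begin{align}\label{pyth}
\Reg=R\Big(\sum_{\text{stages}}\|\vD\|^2\Big)^{1/2}.
\end{align}
For an integer $1\le\ell\le T$, we use two schedules with $J$ \emph{main} stages of length $\ell$. In the \emph{static} schedule, the active blocks never change, and $J=\lfloor T/\ell\rfloor$. In the \emph{moving} schedule, $J=\lfloor T/\max\{\ell,P\}\rfloor$ main stages start at intervals of $\max\{\ell,P\}$ rounds, beginning with round one. Each starts with a new, uniformly random set of active blocks. All the remaining rounds are stages of length one. Both schedules are $(m,P)$-coherent.

Suppose that every main stage satisfies
\begin{align}\label{goal}
\Ex\|\vD\|\ge G\ell/51 .
\end{align}
Then \eqref{pyth} and the Cauchy--Schwarz inequality give $\Ex[\Reg]\ge RG\ell\sqrt J/51$. So the slowdown is
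\begin{align}\label{two}
\Omega(\ell)\ \text{ (static)},\qquad\Omega\Big(\frac{\ell^2}{\ell+P}\Big)\ \text{ (moving)}.
\end{align}
For $\ell=1$, we always have $\|\vD\|=\gamma\sqrt{m'}\ge G/\sqrt5$, so the slowdown is $\Omega(1)$. If one of the choices below gives $\ell=0$, the corresponding term of the claimed bound is $O(1)$ and is already covered. We may thus assume $\ell\ge1$.

\emph{2) Removing the Messages:}
Condition on the seed and on everything before a main stage. For a fixed sequence of $\ell$ messages, consider the \emph{frozen run}, in which the BS receives this sequence whatever the gradients are. For every outcome of the coins and the active blocks, the true run coincides with one of the $2^{B\ell}$ frozen runs. An event of probability at most $p$ in each frozen run therefore has probability at most $2^{B\ell}p$ in the true run.

Call a block \emph{read} once one of its coordinates has been read during the stage. The gradients in a block are determined by the models, by its coin, and by whether it is active. Hence, in a frozen run, every decision of the BS is a function of the coins and the activity of the blocks read so far.

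Let $p_0$ be the largest probability, over the frozen runs, that at least $m'/2$ active blocks are read. At most $q=2K\ell$ blocks are read in total. In the static schedule with $\ell\le m/(240K)$, we have $q<m'/2$, and so $p_0=0$.

In the moving schedule with $\ell\le d/(240K)$, we have $q\le d'/2$. Each newly read block is then active with conditional probability at most $2m'/d'$. With $r=\lceil m'/2\rceil$,
\begin{align}\label{hit}
p_0\le\binom qr\Big(\frac{2m'}{d'}\Big)^r\le\Big(\frac{4\mathrm{e}q}{d'}\Big)^r\le\Big(\frac{110K\ell}{d}\Big)^{m/10}.
\end{align}

\emph{3) Proof of (a):}
Take $\ell=\lfloor m/(240(K+B))\rfloor$ in the static schedule, and $\ell=\lfloor D_B/240\rfloor$ in the moving one. In both cases, $B\ell\le m/240$, $m\ge240$ and $p_0\le2^{-m/10}$.

Say that an active block \emph{advances} in round $t$ if the inner product of its gradient and its hidden direction is at least $\gamma/\sqrt2$. For any $\vw_{t-1}$, at least one of the two values of its coin makes it advance. In a frozen run, condition on the active blocks and on the coins of the blocks read before round $t$. This determines $\vw_{t-1}$, and the other coins are still independent and fair. If at least $m'/2$ active blocks are unread, Hoeffding's inequality shows that fewer than $m'/8$ advance with probability at most $\mathrm{e}^{-m'/16}\le2^{-m/80}$. In the true run, fewer than $m'/8$ blocks thus advance in round $t$ with probability at most
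\begin{align*}
2^{m/240}\big(2^{-m/10}+2^{-m/80}\big)\le2^{1-m/120}\le\tfrac12 .
\end{align*}
Let $\vnu$ be the sum of the hidden directions of the active blocks, so that $\|\vnu\|=\sqrt{m'}$. No block contributes negatively to $\langle\vg_t,\vnu\rangle$. Hence
\begin{align*}
\Ex\|\vD\|\ge\frac{\Ex\langle\vD,\vnu\rangle}{\sqrt{m'}}\ge\frac{\ell\gamma\sqrt{m'}}{16\sqrt2}\ge\frac{G\ell}{51}.
\end{align*}
This is \eqref{goal}, and \eqref{two} gives the last two terms of $\rho(B)$.

\emph{4) Proof of (b):}
With sparse updates, the model does not change on an unread block, so the gradient there is constant during the stage. If this holds for at least $m'/2$ active blocks, then
\begin{align}\label{const}
\|\vD\|\ge\ell\gamma\sqrt{m'/2}\ge G\ell/\sqrt{10}.
\end{align}
In the static schedule with $\ell=\lfloor m/(240K)\rfloor$, this always happens. For the moving schedule, the assumption gives $D_S=m/S$. Take $\ell=\lfloor\varepsilon m/(240S)\rfloor$. Then \eqref{hit} gives $p_0\le d^{-\varepsilon m/10}$, while $2^{B\ell}\le d^{\varepsilon m/120}$ and $\varepsilon m\ge240$. So \eqref{const} holds with probability at least $1/2$. In both schedules \eqref{goal} follows, and \eqref{two} proves (b).

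\emph{5) Proof of (c):}
Use the static schedule with $\ell=\lfloor m/(20S)\rfloor$. Every coordinate updated during a stage belongs to the first global mask of the stage, or is reported during the stage. There are at most $K+S\ell\le m/10\le m'/2$ such coordinates. So \eqref{const} always holds, and \eqref{two} proves (c).
\end{proof}

The square-root law follows from the two theorems. Let $m\le K$ and $K\sigma^2\le G^2$. If $S\ge m/\sqrt P$, then $\rho(S)\le3$, and TCS-P matches uncompressed learning up to a constant. Conversely, by (a), a bounded slowdown forces $D_B=O(\sqrt P)$. Either the global mask is large enough to sweep the whole model in $O(\sqrt P)$ rounds, or the digital links carry $\Omega(m/\sqrt P)$ bits per round. Under the conditions of (b), with $\varepsilon$ fixed, they must carry $\Omega(m/\sqrt P)$ coordinates, and the budget $S=m/P$ leads to slowdown $\Theta(P)$.

Part (c) explains why a new mask rule is needed. For $m=20K$ and $P\ge(m/S)^2$, the slowdown of TCS-P is bounded, whereas that of TCS-H grows at least in proportion to $K/S$, for any learning rates.

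\section{Conclusions}

We have determined how much digital communication temporal correlation can replace in hybrid model aggregation. The minimax slowdown is given by \eqref{law}, up to a logarithmic factor in the local budget, and up to constants under the conditions of Theorem~\ref{lower}(b). A coherence time of $P$ rounds reduces the required local budget by a factor of $\sqrt P$, and TCS-P achieves this without knowing $P$. The constants have not been optimized, and the algorithm has not been tested experimentally. Our lower bounds concern the regret against gradients that may depend on the current model. They do not cover the final error on a fixed objective, where a scheme can discard the rounds spent on discovery. That setting, as well as non-convex losses and transmit power constraints, is left for future work.

\end{document}
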